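# Correntropy Based Low Rank Recovery: A Sharp Outlier Threshold and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many outliers the rank constrained correntropy model can absorb before it develops spurious local minimizers. The measurements are Gaussian, and the outliers are arbitrary but independent of them. For a fixed scale parameter, and on any ball around the true matrix, the answer is exactly the fraction $1/(1+2e^{-3/2})\approx 0.691$, whatever the scale. The same number is the breakdown point of slow annealing of the scale. For the Cauchy loss the threshold is about $0.778$, and no bounded loss reaches this value. We then show that the obstruction disappears when the scale is optimized together with the matrix. If a fraction $\alpha>0$ of the measurements is correct, the resulting model has the true matrix as its only local optimum, and iterative hard thresholding converges to it linearly from every initial guess. For $n\times n$ matrices of rank $R$, this takes $nR/\alpha^2$ measurements, up to a power of $\log(1/\alpha)$.

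**Keywords:** correntropy; affine rank minimization; spurious local minimizers; outliers; iterative hard thresholding

## 1. Introduction

Many tasks in imaging and data analysis require a low rank matrix to be recovered from a few linear measurements [2]. One observes
$$b_i=\langle A^i,X^*\rangle+\xi_i,\qquad i=1,\dots,p,$$
where $X^*$ belongs to $S_R=\{X\in\mathbb R^{m\times n}:\operatorname{rank}(X)\le R\}$ and $\xi$ contains noise and outliers. Building on the correntropy criterion [3], Yang, Feng and Suykens [1] proposed the model
$$\min_{X\in S_R}\ L_\sigma(X):=\frac{\sigma^2}{p}\sum_{i=1}^p\rho\Big(\frac{\langle A^i,X\rangle-b_i}{\sigma}\Big),\tag{1}$$
with the Welsch loss $\rho(t)=\frac12(1-e^{-t^2})$ and a scale $\sigma>0$. They solved it by gradient steps and hard thresholding.

Their matrix completion experiments go well beyond their theory. A local method, started from zero with a fixed scale, succeeds when 60% of the entries are outliers, all of the same sign. This suggests a question. *At what fraction of outliers does the correntropy model begin to trap local methods, and is this limit due to the loss or to the treatment of the scale?*

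We answer it for Gaussian measurements. The contributions are as follows:

- In Section 4.1, we prove that the limit for a fixed or slowly annealed scale is $\varepsilon_*=1/(1+2e^{-3/2})$. Below it, all local minimizers in a given ball lie within the statistical error of $X^*$. Above it, spurious minimizers persist however large $p$ is.
- In Section 4.2, we prove that optimizing the scale raises the limit to one. This result is global and requires neither an initialization nor knowledge of the noise level.
- In Section 5, we determine the best fixed-scale threshold for each polynomial rate of decay of $\rho'$, and give losses that attain it. This addresses the question on other redescending losses raised at the end of [1].

Section 2 discusses earlier work, Section 3 introduces the threshold and the new model, and Section 6 concludes. A concentration estimate is proved in Appendix A.

## 2. Related Work and Discussions

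The recovery theorem of [1] chooses $\sigma$ so large that every measurement has weight at least $e^{-0.024}$, and its error bound is proportional to $\|\xi\|_2$. It therefore does not describe the effect of gross outliers.

For regression with nonconvex losses, Loh [4] controls the stationary points in a neighborhood of the truth. Mei, Bai and Montanari [5] prove uniqueness of the stationary point in a ball, for symmetric noise satisfying $\mathbb E\rho'(z+\xi_i)>0$ for all $z>0$. We follow their strategy of comparing the empirical and expected Hessians uniformly. The closest work is that of Zhang, Mei, Shi and Xu [6], who treat gross errors and the Welsch loss. Their uniqueness result needs a small contamination level, and their error bound does not vanish as $p$ grows. Montanari and Saeed [7] study local minimizers when $p$ is proportional to the dimension. We know of no earlier sharp outlier threshold for these losses in the present setting, and no global landscape result for them with a majority of arbitrary outliers.

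Other methods are known to tolerate any fraction below one of outliers independent of the design [8–10]. In particular, for regression in dimension $d$ with a fraction $\alpha$ of errors bounded by one, Huber's loss attains the optimal error $\alpha^{-1}\sqrt{d/p}$ once $p\gtrsim d/\alpha^2$ [9]. Theorem 3 obtains the corresponding rates, up to logarithms of $1/\alpha$, at every local optimum of a model in which both the loss and the constraint are nonconvex. Outliers chosen after seeing the design pose a different problem [11], which we do not consider.

Annealing the scale is known as graduated non-convexity [12,13]. Estimating the scale jointly is also an established idea, and our criterion combines features of the $\gamma$-divergence [14] and the integrated squared error [15]. What is new here is its effect on the landscape.

## 3. The Proposed Approach

### 3.1. The Expected Risk and the Outlier Threshold

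**Assumption 1.** *The entries of $A^1,\dots,A^p$ are independent $N(0,1)$ variables, and $\xi\in\mathbb R^p$ is an arbitrary fixed vector. Moreover, $X^*\in S_R$, $1\le R\le m\le n$ and $n\ge2$.*

This assumption holds throughout. Random errors independent of the $A^i$ are covered by conditioning. "With high probability" means with probability at least $1-4e^{-nR}$. We write $G$ for an $N(0,1)$ variable, and
$$\Delta=X-X^*,\qquad s=\|\Delta\|_F,\qquad r_i=\langle A^i,X\rangle-b_i=\langle A^i,\Delta\rangle-\xi_i .$$

**Definition 1.** *A loss $\rho$ is admissible if it is even and $C^2$, its derivative $\psi=\rho'$ is nonnegative on $[0,\infty)$, both $\psi$ and $\psi'$ have bounded variation, $\psi'(0)>0$, and $|\psi'|\le1$.*

The last condition is a normalization. Put $H(a,s)=\mathbb E\psi'(a+sG)$. Gaussian integration by parts gives
$$\nabla\,\mathbb EL_\sigma(X)=w(s)\,\Delta,\qquad w(s):=\frac1p\sum_i\mathbb E\,\psi'\Big(\frac{r_i}\sigma\Big)=\frac1p\sum_iH\Big(\frac{\xi_i}{\sigma},\frac s\sigma\Big).\tag{2}$$
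Thus $|w|\le 1$, and the sign of $w$ decides whether $X^*$ attracts or repels. A correct measurement always attracts, since $H(0,s)=\mathbb E[G\psi(sG)]/s>0$ for $s>0$. An outlier may repel. We define
$$\kappa_\rho=\sup_{a\in\mathbb R,\ s\ge0}\frac{-H(a,s)}{H(0,s)},\qquad \varepsilon_\rho=\frac1{1+\kappa_\rho}.$$
Here $\kappa_\rho\ge0$, because $\psi'$ vanishes at infinity. If at most $\varepsilon p$ entries of $\xi$ are nonzero and $\varepsilon<\varepsilon_\rho$, then
$$w(s)\ge(1-\varepsilon/\varepsilon_\rho)\,H(0,s/\sigma).\tag{3}$$

For the Welsch loss, $L_\sigma=\frac{\sigma^2}2(1-V_\sigma)$, where $V_\sigma(X)=\frac1p\sum_ie^{-r_i^2/\sigma^2}$ is the empirical correntropy. With $\tau=\sigma^2+2s^2$, Gaussian convolution gives
$$\mathbb EV_\sigma(X)=\frac{\sigma}{\sqrt\tau}\cdot\frac1p\sum_ie^{-\xi_i^2/\tau},\qquad w(s)=\frac{\sigma^3}{\tau^{3/2}}\cdot\frac1p\sum_i\Big(1-\frac{2\xi_i^2}\tau\Big)e^{-\xi_i^2/\tau}.\tag{4}$$
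The minimum of $(1-2z)e^{-z}$ is $-2e^{-3/2}$, attained at $z=3/2$. Hence, for this loss,
$$\varepsilon_\rho=\varepsilon_*:=\frac1{1+2e^{-3/2}}=0.6914\ldots$$

### 3.2. The Scale as a Variable

By (4), the sign of $w$ depends on $\sigma$ and $s$ only through $\tau$. An iterate can therefore compensate for a shrinking scale by increasing its own error, and this is how annealing fails. To prevent it, we use a criterion that favors a larger $\sigma$ at a given $\tau$.

Let $\alpha\in(0,1]$ be a lower bound on the fraction of good measurements. Set $\lambda=\log(e^2/\alpha)\ge2$ and $\beta=1-1/\lambda$. We propose the model
$$\max_{X\in S_R}\ \Phi(X),\qquad \Phi(X):=\sup_{\sigma>0}\ \sigma^{-\beta}\Big(V_\sigma(X)-\frac\alpha4\Big)\in(0,\infty].\tag{5}$$
Subtracting $\alpha/4$ prevents a few exactly fitted measurements from making $\Phi$ infinite.

The Gaussian kernel satisfies the identity $\frac1p\sum_i\psi'(r_i/\sigma)=V_\sigma-\sigma\partial_\sigma V_\sigma$. If $\sigma$ attains the supremum in (5), then $\sigma\partial_\sigma V_\sigma=\beta(V_\sigma-\alpha/4)$, and so
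$$\frac1p\sum_i\psi'\Big(\frac{r_i}\sigma\Big)\ge\frac{V_\sigma(X)}{\lambda},\qquad V_\sigma(X)>\frac\alpha4.\tag{6}$$
The optimal scale thus makes the empirical version of $w$ positive, whatever the outliers are.

## 4. Algorithms and Analysis

Let $\mathcal P_{S_R}$ return a best approximation of rank at most $R$. The first algorithm is that of [1], with step size $1/2$ in the normalization (1).

> **Algorithm 1** Hard thresholding for (1).
>
> **Input:** $X^{(0)}\in S_R$ and $\sigma>0$.
>
> For $k=0,1,\dots$, set $X^{(k+1)}=\mathcal P_{S_R}\big(X^{(k)}-\frac12\nabla L_\sigma(X^{(k)})\big)$.

The second adds a one-dimensional maximization, which we assume is done exactly.

> **Algorithm 2** Hard thresholding for (5).
>
> **Input:** $X^{(0)}\in S_R$ and $\alpha\in(0,1]$. For $k=0,1,\dots$:
>
> 1. Choose $\sigma_k$ attaining the supremum $\Phi(X^{(k)})$. If there is none, stop.
> 2. Set $\Lambda_k=6\lambda V_{\sigma_k}(X^{(k)})$.
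> 3. Set $X^{(k+1)}=\mathcal P_{S_R}\big(X^{(k)}-\Lambda_k^{-1}\nabla L_{\sigma_k}(X^{(k)})\big)$.

### 4.1. Fixed and Annealed Scales

**Theorem 1.** *Let $\rho$ be admissible and $\sigma>0$.*

1. *Let $D\ge\sigma$, and suppose that $w\ge\omega>0$ on $[0,5D]$. Let $p\ge C\omega^{-5}nR$ and $r_0=C'\omega^{-2}\sigma\sqrt{nR/p}$, where $C,C'$ depend only on $\rho$. With high probability, every local minimizer of (1) within distance $D$ of $X^*$ is within distance $r_0$ of $X^*$. Moreover, whenever $\|X^{(0)}-X^*\|_F\le D$, Algorithm 1 satisfies*
$$\|X^{(k)}-X^*\|_F\le\frac2{\sqrt\omega}\max\Big\{\Big(1-\frac{\omega^4}{128}\Big)^{k/2}D,\ r_0\Big\}.$$
*If at most $\varepsilon p$ entries of $\xi$ are nonzero and $\varepsilon<\varepsilon_\rho$, this applies with $\omega=(1-\varepsilon/\varepsilon_\rho)\min_{0\le x\le5D/\sigma}H(0,x)$.*

2. *Let $\varepsilon_\rho<\varepsilon<1$. There are $a,c,C>0$, depending only on $\rho$ and $\varepsilon$, with the following property. If $\lfloor\varepsilon p\rfloor$ entries of $\xi$ equal $a\sigma$, the others vanish, and $p\ge CnR$, then with high probability (1) has a local minimizer with $c\sigma\le s\le C\sigma$.*

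A bounded region is needed in the first part. For example, take the Welsch loss with $m=R=1$ and a single outlier of size $a$. Consider the point that fits this outlier and $n-1$ correct measurements. Almost surely, all its other residuals diverge as $a\to\infty$, so a local minimizer appears near it.

Annealing is the usual remedy for such distant minimizers. An *annealing run* starts from some $X_{-1}\in S_R$ and uses scales $\sigma_0\ge\sigma_1\ge\cdots$. At stage $j$, it follows a continuous path in $S_R$ from $X_{j-1}$ along which $L_{\sigma_j}$ is nonincreasing, and ends at a local minimizer $X_j$ of $L_{\sigma_j}$ on $S_R$.

**Theorem 2.** *Consider the Welsch loss.*

1. *Suppose that at most $\varepsilon p$ entries of $\xi$ are nonzero, with $\varepsilon<\varepsilon_*$, and that $p\ge C(\varepsilon)nR$. With high probability, every annealing run with $\|X_{-1}-X^*\|_F\le\sigma_0$ and $\sigma_{j+1}\ge\sigma_j/2$ satisfies $\|X_j-X^*\|_F\le\sigma_j/2$ for all $j\ge0$. The same holds if each stage consists of $K(\varepsilon)$ steps of Algorithm 1.*

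2. *Let $\varepsilon_*<\varepsilon<1$. There is $c=c(\varepsilon)>0$ with the following property. Suppose that $\lfloor\varepsilon p\rfloor$ entries of $\xi$ equal $a>0$ and the others vanish. Let $0<\underline\sigma\le a/3$ and $p\ge C(\varepsilon,a/\underline\sigma)nR$. With high probability, every annealing run with $\sigma_0\ge a$ and $\sigma_{j+1}^2\ge(1-c)\sigma_j^2$ satisfies*
$$\|X_j-X^*\|_F>a/2\qquad\text{whenever }\underline\sigma\le\sigma_j\le a/3 .$$

The failure in the second part occurs even if the run starts at $X^*$. The proofs use two lemmas, the first of which is proved in Appendix A.

**Lemma 1.** *Let $B\ge1$, $0<\zeta\le1/2$ and $p\ge C(B)\zeta^{-2}\log^2(1/\zeta)\,nR$. With high probability, the following bounds hold simultaneously for all continuous $f$ with $\|f\|_\infty+\mathrm{TV}(f)\le B$, all $\Delta$ of rank at most $3R$, and all $Z,Z'$ of rank at most $2R$ and unit Frobenius norm:*

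*(a) $\frac1p\sum_if(r_i)$ is within $\zeta$ of its expectation;*

*(b) $\frac1p\sum_if(r_i)\langle A^i,Z\rangle\langle A^i,Z'\rangle$ is within $\zeta$ of its expectation;*

*(c) $\big|\frac1p\sum_if(\xi_i)\langle A^i,Z\rangle\big|\le5B\sqrt{nR/p}$.*

The condition on $f$ is invariant under dilation, so one event serves all scales. Choose $B$ to cover $\psi$ and $\psi'$, and put $\nu=5B\sigma\sqrt{nR/p}$. We may assume $\nu\le\zeta\sigma$ by enlarging $C(B)$.

Part (c) bounds the gradient at $X^*$, and part (b) bounds the deviation of the Hessian. Integrating along the segment from $X^*$ to $X\in S_R$ gives
$$|\langle\nabla L_\sigma(X)-w(s)\Delta,Z\rangle|\le(\zeta s+\nu)\|Z\|_F\qquad(\operatorname{rank}Z\le2R),\tag{7}$$
$$\Big|L_\sigma(X)-L_\sigma(X^*)-\int_0^sw(x)\,x\,dx\Big|\le\frac{\zeta s^2}2+\nu s.\tag{8}$$

The next lemma shows that a gradient nearly parallel to $\Delta$ guarantees progress under the rank constraint, even for a short step.

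**Lemma 2.** *Let $X\in S_R$, $N=\nabla L_\sigma(X)$, $\Lambda>0$ and $Q(Z)=\langle N,Z\rangle+\frac\Lambda2\|Z\|_F^2$. Suppose that*
$$L_\sigma(X+Z)\le L_\sigma(X)+Q(Z)\qquad\text{whenever }X+Z\in S_R.\tag{9}$$
*Then $X^+=\mathcal P_{S_R}(X-N/\Lambda)$ satisfies $L_\sigma(X^+)\le L_\sigma(X)$. Suppose also that (7) holds, that $s>0$, that $0<\omega\le\min\{w(s),\Lambda\}$, and that $\zeta s+\nu\le\omega^2s/(8\Lambda)$. Then $X$ is not a local minimizer of (1), and*
$$L_\sigma(X^+)\le L_\sigma(X)-\Lambda t^4s^2,\qquad t:=\frac{\omega}{2\Lambda}.$$

**Proof.** The matrix $X^+-X$ minimizes $Q$ subject to $X+Z\in S_R$, and $Q(0)=0$. This gives the first claim.

Under the further assumptions, $t\le1/2$ and
$$Q(Z)\le w(s)\langle\Delta,Z\rangle+\frac\Lambda2t^2s\|Z\|_F+\frac\Lambda2\|Z\|_F^2 .$$
Let $P$ be the orthogonal projector onto the column space of $X$, and let $d=\|P\Delta\|_F$.

If $d>ts$, take $Z=-tP\Delta$. The columns of $X+Z$ lie in the range of $P$, so $X+Z\in S_R$. Moreover,
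$$Q(Z)\le\Lambda t^2d^2\big(-2+\tfrac12+\tfrac12\big)\le-\Lambda t^4s^2 .$$

If $d\le ts$, take $Z=-P\Delta-t(I-P)\Delta$. Then $X+Z=(P+t(I-P))X^*\in S_R$. Since $\langle\Delta,Z\rangle\le-ts^2$ and $\|Z\|_F\le\sqrt2\,ts$,
$$Q(Z)\le\Lambda t^2s^2\big(-2+t/\sqrt2+1\big)\le-\Lambda t^4s^2 .$$
This proves the stated decrease.

It remains to show that the minimum of $Q$ is zero at any local minimizer. This fact appears in [16], and we include a proof. If $\operatorname{rank}X<R$, every rank one direction is feasible, so $N=0$. If $\operatorname{rank}X=R$, moving within the column space or the row space of $X$ shows that $X^TN=0$ and $NX^T=0$. Suppose $N\neq0$. Let $(u,v)$ be a leading singular pair of $-N$, and let $\mu\,xy^T$ be the smallest term of the singular value decomposition of $X$. The perturbation
$$Z_\theta=\mu\big[(x+\theta u)(y+\theta v)^T-xy^T\big]$$
is feasible, and $Q(Z_\theta)=\mu\theta^2(\Lambda\mu-\|N\|_2)+O(\theta^4)$. By (9), local minimality forces $\|N\|_2\le\Lambda\mu$. Hence $X$ is a best rank $R$ approximation of $X-N/\Lambda$, and the minimum of $Q$ is zero. □

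**Proof of Theorem 1.** For the first part, apply Lemma 1 with $\zeta=\omega^2/32$, and set $r_0=32\nu/\omega^2$. For $C$ large enough,
$$r_0\le\sqrt\omega\,\sigma/4.\tag{10}$$
By Lemma 1(b) and $|\psi'|\le1$, condition (9) holds with $\Lambda=2$. If $r_0\le s\le5D$, then $\zeta s+\nu\le\omega^2s/16$. By Lemma 2, such an $X$ is not a local minimizer, and one step from it decreases $L_\sigma$ by at least $\omega^4s^2/128$.

We next show that the iterates stay within distance $2D$ of $X^*$. Note that $\nu\le\omega^2D/32$. For $2D\le s\le5D$, inequality (8) gives
$$L_\sigma(X)-L_\sigma(X^{(0)})\ge\frac\omega2(s^2-D^2)-\zeta s^2-2\nu s\ge\Big(\frac{3\omega}8-\frac{\omega^2}{16}\Big)s^2>0.\tag{11}$$
A step $Z$ has $Q(Z)\le0$, so $\|Z\|_F\le(1+\zeta)s+\nu$ by (7). A step from distance at most $2D$ therefore ends at distance at most $5D$. Since the risk does not increase, (11) shows that it ends at distance less than $2D$.

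Let $E(X)=L_\sigma(X)-L_\sigma(X^*)$. By (8), we have $\omega s^2/4\le E(X)\le s^2$ when $r_0\le s\le5D$, and $E(X)\le r_0^2$ when $s\le r_0$. Hence $E(X^{(0)})\le D^2$ and
$$E(X^{(k+1)})\le\max\big\{(1-\omega^4/128)E(X^{(k)}),\ r_0^2\big\}.$$
The error bound follows by induction. The stated value of $\omega$ comes from (3).

For the second part, rescale so that $\sigma=1$. Let
$$g(s)=(1-\varepsilon)\mathbb E\rho(sG)+\varepsilon\,\mathbb E\rho(a+sG),$$
so that $g'(s)=s[(1-\varepsilon)H(0,s)+\varepsilon H(a,s)]$. Since $(1-\varepsilon)/\varepsilon<\kappa_\rho$, we can choose $a>0$ so that $g'$ is negative at some positive point. Also, $g(s)<\sup\rho$ for $s>0$, and $g(s)\to\sup\rho$ as $s\to\infty$, where the supremum may be infinite. Thus there are $0<s_1<s_2<s_3$ with $g(s_2)<\min\{g(s_1),g(s_3)\}$.

Rounding $\varepsilon p$ changes $w$ by at most $2/p$. By (8) with a small constant $\zeta$, every point of $S_R$ at distance $s_2$ from $X^*$ has smaller risk than every point at distance $s_1$ or $s_3$. Such points exist because $S_R$ is connected and unbounded. A minimizer over the compact set $S_R\cap\{s_1\le s\le s_3\}$ is therefore a local minimizer of (1). □

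**Proof of Theorem 2.** For the first part, apply the preceding proof at stage $j$ with $D=\sigma=\sigma_j$ and $\omega=51^{-3/2}(1-\varepsilon/\varepsilon_*)$. The same event serves all stages. By induction, the stage starts within distance $\sigma_j$ of $X^*$. By (11), its path cannot reach distance $2\sigma_j$, so it ends within distance $r_0\le\sigma_j/2$. For Algorithm 1, the error bound of Theorem 1 and (10) give the same conclusion after a number of steps depending only on $\omega$.

For the second part, let $\tau_0=2a^2/3$. By (4) and $\varepsilon>\varepsilon_*$, there are $c\in(0,1/4)$ and $c'>0$, depending only on $\varepsilon$, such that for large $p$,
$$w(s)\le-c'(\underline\sigma/a)^3\qquad\text{if }\sigma\ge\underline\sigma\text{ and }\tau\in J:=[(1-2c)\tau_0,\tau_0].$$
Apply Lemma 1 with $\zeta=cc'(\underline\sigma/a)^3/20$. We establish two facts for every $\sigma\ge\underline\sigma$.

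First, no local minimizer has $\tau\in J$. Choose a unit vector $u$ in the column space of $X$, or any unit vector if $X=0$. Choose a unit vector $v\perp\Delta^Tu$, and put $Z=uv^T$. The line $X+\mathbb RZ$ lies in $S_R$, and $\langle A^i,Z\rangle$ is independent of $r_i$. By Lemma 1(b), the second derivative of $L_\sigma$ along this line is at most $w(s)+\zeta<0$.

Second, a path of nonincreasing risk cannot lead from $\tau=(1-c)\tau_0$ to $\tau=(1-2c)\tau_0$. At these points $s\le a$ and $\nu\le\zeta a$. By (8), the risk would increase by at least
$$c'(\underline\sigma/a)^3\,\frac{c\tau_0}4-3\zeta a^2>0 .$$

Now let $T_j=\sigma_j^2+2\|X_j-X^*\|_F^2$. We have $T_0\ge a^2>\tau_0$. Suppose that $T_j>\tau_0$ and $\sigma_{j+1}\ge\underline\sigma$. Stage $j+1$ then starts with $\tau>(1-c)\tau_0$. The second fact gives $T_{j+1}>(1-2c)\tau_0$, and the first then gives $T_{j+1}>\tau_0$. For $\underline\sigma\le\sigma_j\le a/3$, it follows that $\|X_j-X^*\|_F^2>5a^2/18>a^2/4$. □

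### 4.2. Recoverability and Linear Convergence with an Optimized Scale

For model (5), neither the threshold nor the restriction to a ball remains.

**Theorem 3.** *Suppose that $|\xi_i|\le\eta$ for at least $\alpha p$ indices, the other entries being arbitrary. Let*
$$p\ge C\,\frac{\lambda^8\,nR}{\alpha^2},\qquad r_0=C'\lambda^3\,\frac\eta\alpha\sqrt{\frac{nR}p},$$
*where $C,C'$ are absolute constants. With high probability, the following statements hold.*

1. *Every local maximizer $X$ of $\Phi$ on $S_R$ satisfies $\|X-X^*\|_F\le r_0$.*
2. *From every $X^{(0)}\in S_R$, Algorithm 2 either stops at $X^*$ or satisfies $\limsup_k\|X^{(k)}-X^*\|_F\le r_0$.*
3. *If $\eta=0$, then $X^*$ is the only local maximizer, and for an absolute constant $c>0$,*
$$\|X^{(k)}-X^*\|_F\le\frac{60}\alpha\big(1+c\alpha^2\lambda^{-7}\big)^{-k}\,\|X^{(0)}-X^*\|_F .$$

**Proof.** Apply Lemma 1 with $\zeta=\alpha/(2304\lambda^3)$ and $B=5$, which covers $e^{-t^2}$, $\psi$ and $\psi'$. Let $X\in S_R$ with $s>0$.

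We first compare $\Phi(X)$ with $s$. By (4) and Lemma 1(a),
$$V_\sigma(X)\le\min\{1,\sigma/s\}+\zeta\le(\sigma/s)^\beta+\zeta .$$
The function maximized in (5) is therefore negative for small $\sigma$. It is positive for large $\sigma$ and tends to zero, so its supremum is attained. In particular, Algorithm 2 can stop only at $X^*$. At the scale $2(s+\eta)$, formula (4) gives $V_\sigma(X)\ge\alpha\sqrt{2/3}\,e^{-1/4}-\zeta\ge\alpha/2$. These two estimates yield
$$\frac\alpha4\big(2(s+\eta)\big)^{-\beta}\le\Phi(X)\le s^{-\beta}.\tag{12}$$

From now on, let $\sigma$ attain the supremum, and write $V=V_\sigma(X)\in(\alpha/4,1]$. We have $V\sigma^{-\beta}\ge\Phi(X)$ and $(4/\alpha)^{1/\beta-1}\le(4/\alpha)^{2/\lambda}\le e^2$. Hence (12) gives
$$\sigma\le2(s+\eta)\Big(\frac{4V}\alpha\Big)^{1/\beta}\le\frac{60\,V(s+\eta)}\alpha .\tag{13}$$
By (6) and Lemma 1(a),
$$w(s)\ge\frac V\lambda-\zeta\ge\omega:=\frac V{2\lambda}.$$

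We next verify (9) with $\Lambda=6\lambda V$. The Welsch loss is concave as a function of the squared residual. With $K_i=e^{-r_i^2/\sigma^2}$, it follows that
$$L_\sigma(X+Z)\le L_\sigma(X)+\langle\nabla L_\sigma(X),Z\rangle+\frac1{2p}\sum_iK_i\langle A^i,Z\rangle^2 .$$
We have $K_ix^2\le4\lambda K_i+(x^2-4\lambda)_+$. The inequality $y_+\le4e^{y/4-1}$ gives $\mathbb E(G^2-4\lambda)_+\le4\sqrt2\,e^{-1-\lambda}\le0.3\alpha$. For $Z$ of unit norm and rank at most $2R$, parts (a) and (b) of Lemma 1 thus yield
$$\frac1p\sum_iK_i\langle A^i,Z\rangle^2\le4\lambda(V+\zeta)+0.3\alpha+\zeta\le6\lambda V .$$
This argument uses only $V>\alpha/4$, so it applies at every step of Algorithm 2. By Lemma 2, the step does not decrease $V_\sigma$ at the current scale. Hence $\Phi(X^{(k)})$ is nondecreasing.

The remaining condition of Lemma 2 reads $\zeta s+\nu\le Vs/(192\lambda^3)$. By the choice of $\zeta$ and by (13),
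$$\zeta s\le\frac{Vs}{576\lambda^3},\qquad \nu\le\frac{1500\,V(s+\eta)}{\alpha}\sqrt{\frac{nR}p}.$$
For suitable $C$ and $C'$, the condition therefore holds whenever $s>r_0$.

Suppose that $X$ is a local maximizer of $\Phi$. For $Y\in S_R$ near $X$,
$$\sigma^{-\beta}\big(V_\sigma(Y)-\alpha/4\big)\le\Phi(Y)\le\Phi(X)=\sigma^{-\beta}(V-\alpha/4).$$
Thus $X$ is a local minimizer of $L_\sigma$, and Lemma 2 gives $s\le r_0$. This proves the first statement.

If $s>r_0$, Lemma 2 applies with $t=1/(24\lambda^2)$. One step then increases $V_\sigma$ by at least $2\Lambda t^4s^2/\sigma^2$. Using (13) and $V\le1$, we obtain
$$\frac{\Phi(X^+)}{\Phi(X)}\ge1+\frac{2\Lambda t^4s^2}{V\sigma^2}\ge1+\frac{c\,\alpha^2}{\lambda^7}\cdot\frac{s^2}{(s+\eta)^2}.\tag{14}$$
Suppose that the error exceeded some $r_1>r_0$ infinitely often. Then $\Phi(X^{(k)})\to\infty$ by (14), and the error would tend to zero by (12). This contradiction proves the second statement.

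Finally, let $\eta=0$. Then $V_\sigma(X^*)\ge\alpha$ for all $\sigma$, so $\Phi(X^*)=\infty$. By the first statement, there is no other local maximizer. Write $s_k=\|X^{(k)}-X^*\|_F$. Combining (12) and (14) gives
$$s_k^\beta\le\frac4\alpha\,(2s_0)^\beta\big(1+c\alpha^2\lambda^{-7}\big)^{-k}.$$
Since $\beta\le1$ and $2(4/\alpha)^{1/\beta}\le60/\alpha$, the third statement follows. □

## 5. Comparison with Other Redescending Losses

We now ask how far the fixed-scale threshold can be raised by changing the loss instead. For $-1\le q\le1$, define
$$F_q(z)=\frac{\int_0^\infty y^{1-q}e^{-y^2/2}\cos(zy)\,dy}{\int_0^\infty y^{1-q}e^{-y^2/2}\,dy},\qquad \varepsilon(q)=\frac1{1-\inf_zF_q(z)} .$$
Since $F_{-1}(z)=(1-z^2)e^{-z^2/2}$ and $F_1(z)=e^{-z^2/2}$, we have $\varepsilon(-1)=\varepsilon_*$ and $\varepsilon(1)=1$. The function $F_0(\sqrt2x)$ is the derivative of Dawson's integral $e^{-x^2}\int_0^xe^{u^2}du$. Its minimum is approximately $-0.2847$, so $\varepsilon(0)\approx0.778$.

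**Theorem 4.** *Let $\rho$ be admissible.*

1. *If $\psi(t)=O(t^{q-1})$ as $t\to\infty$, with $-1\le q\le1$, then $\varepsilon_\rho\le\varepsilon(q)$.*
2. *If $\rho$ is bounded, then $\varepsilon_\rho<\varepsilon(0)$.*
3. *If $\psi(t)=t(1+t^2)^{q/2-1}$ with $q\le1$, then $\varepsilon_\rho=\varepsilon(\max\{q,-1\})$.*

Up to scaling, the losses in the third part belong to the family studied in [17]. They show that the first part is sharp for every $q$. Letting $q\uparrow0$ shows that the constant in the second part is also sharp. In particular, the Welsch loss is optimal among all admissible losses with $\psi(t)=O(t^{-2})$.

The proof rests on an identity in which the shape of the loss cancels.

**Lemma 3.** *Let $-1<q<1$, and suppose that $M=\int_0^\infty\psi(t)t^{-q}dt$ is finite. Then, for every $z$,*
$$\int_0^\infty H(zs,s)\,s^{1-q}\,ds=F_q(z)\int_0^\infty H(0,s)\,s^{1-q}\,ds,$$
*and both integrals converge absolutely.*

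**Proof.** Let $\phi$ be the standard normal density. Integration by parts and the oddness of $\psi$ give
$$H(zs,s)=\frac1s\int_0^\infty\psi(sx)\,k_z(x)\,dx,\qquad k_z(x)=(x-z)\phi(x-z)+(x+z)\phi(x+z).$$
The function $k_z$ is $O(x)$ at zero and decays rapidly. By Fubini's theorem, the left side of the identity equals $M\int_0^\infty x^{q-1}k_z(x)\,dx$. Its ratio to its value at $z=0$ is therefore independent of the loss.

We compute this ratio for $\psi(t)=te^{-t^2/2}$. In this case,
$$H(zs,s)=\sqrt{2/\pi}\int_0^\infty x^2e^{-x^2/2}\,e^{-s^2x^2/2}\cos(zsx)\,dx .$$
Integrating against $s^{1-q}ds$ and substituting $y=sx$ shows that the ratio is $F_q(z)$. □

**Proof of Theorem 4.** In the first two parts we may assume $\kappa_\rho<\infty$. By definition,
$$H(zs,s)+\kappa_\rho H(0,s)\ge0,$$
and the left side tends to $(1+\kappa_\rho)\psi'(0)>0$ as $s\to0$. If Lemma 3 applies with exponent $q'$, integration therefore gives $\kappa_\rho>-F_{q'}(z)$ for every $z$.

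In the first part, the case $q=1$ is trivial. Otherwise the lemma applies for every $q'\in(q,1)$, and we let $q'\downarrow q$. In the second part, it applies with $q'=0$, and we take $z$ to minimize $F_0$.

For the third part, write $\psi(t)=c\int_0^\infty v^{q/2-2}e^{-1/(2v)}\,te^{-t^2/(2v)}\,dv$ with $c>0$. Differentiating and taking Fourier transforms gives, for some $c'>0$,
$$\begin{aligned}\psi'(t)&=c'\int_0^\infty\!\!\int_0^\infty v^{(q-1)/2}e^{-1/(2v)}\;y^2e^{-vy^2/2}\cos(ty)\,dy\,dv\\&=c'\int_0^\infty\!\!\int_0^\infty v^{-(q+3)/2}e^{-1/(2v)}\;y^{1-q}e^{-vy^2/2}\cos(ty)\,dy\,dv.\end{aligned}$$
The second line follows from the substitution $v\mapsto1/(y^2v)$. Both integrals converge absolutely, since their integrands are positive at $t=0$ and $\psi'(0)=1$.

Passing from $\psi'(a)$ to $H(a,s)$ multiplies each integrand by $e^{-s^2y^2/2}$. Let $\bar q=\max\{q,-1\}$. Using the first line if $q\le-1$ and the second otherwise, we obtain
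$$H(a,s)=\int_0^\infty F_{\bar q}\Big(\frac a{\sqrt{v+s^2}}\Big)\,\mu_s(dv),$$
where $\mu_s$ is a positive measure of mass $H(0,s)$. Hence $\varepsilon_\rho\ge\varepsilon(\bar q)$. The first part gives the reverse inequality. □

Table 1 compares the thresholds with the upper bound obtained by testing only $s=0$ in the definition of $\kappa_\rho$. For the Geman–McClure and Cauchy losses, spurious minimizers appear while $X^*$ is still a strict local minimizer of the expected risk.

**Table 1.** Outlier thresholds at a fixed scale.

| Loss | $\psi(t)$ | Bound from $s=0$ | $\varepsilon_\rho$ |
|---|---|---|---|
| Tukey | $t(1-t^2)_+^2$ | $5/9$ | at most $5/9$ |
| Welsch | $te^{-t^2}$ | $\varepsilon_*$ | $\varepsilon_*\approx0.691$ |
| Geman–McClure | $t/(1+t^2)^2$ | $4/5$ | $\varepsilon_*\approx0.691$ |
| Cauchy | $t/(1+t^2)$ | $8/9$ | $\varepsilon(0)\approx0.778$ |
| Pseudo-Huber (convex) | $t/\sqrt{1+t^2}$ | $1$ | $1$ |

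## 6. Concluding Remarks

With a fixed or slowly annealed scale, the correntropy model tolerates outliers up to the fraction $1/(1+2e^{-3/2})$. Other bounded losses can raise the fixed-scale threshold only toward $\varepsilon(0)\approx0.778$. Optimizing the scale removes the threshold and leaves a single local optimum when the good measurements are exact.

The results concern Gaussian measurements and outliers independent of them. They do not cover entrywise sampling, so they do not prove the behavior seen in the experiments of [1]. Whether model (5) has similar guarantees for matrix completion remains open. We have not optimized the powers of $\omega$ and $\lambda$, and we report no numerical experiments.

## Appendix A. Proof of Lemma 1

We first prove (a) and (b). Write $f(x)=f(-\infty)+\int\mathbf 1\{x>t\}\,df(t)$. After replacing $\zeta$ by $\zeta/B$, it suffices to treat $f=\mathbf 1\{\cdot>t\}$, with $t=-\infty$ allowed. By polarization, it suffices in (b) to take $Z=Z'$ of unit norm and rank at most $4R$.

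Consider the sets
$$\{(A,\xi):\ \langle A,\Delta\rangle-\xi>t,\ \ \langle A,Z\rangle^2>u\}.$$
After factorizing $\Delta$ and $Z$, membership is decided by two polynomial inequalities of degree at most four in $d=O(nR)$ parameters. By Warren's theorem [18], these sets cut out at most $(Ck/d)^d$ subsets of any $k\ge d$ points. Their VC dimension is therefore $O(nR)$.

Symmetrization, the entropy bound for VC classes [19, Section 8.3] and the bounded differences inequality apply to independent observations, whether or not they are identically distributed. With probability at least $1-e^{-nR}$, the empirical frequencies of all these sets are thus within $C\sqrt{nR/p}$ of their expectations. Taking $u<0$ proves (a). Integrating over $u\in[0,U]$ gives (b) with $\langle A^i,Z\rangle^2$ truncated at $U$, and with error $CU\sqrt{nR/p}$.

To remove the truncation, let $h(x)=(|x|-\sqrt U/2)_+$, so that $(x^2-U)_+\le4h(x)^2$. Choose $U=C\log(1/\zeta)$ with $\mathbb Eh(G)^2\le\zeta/100$. For fixed $Z$, the quantity
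$$T(Z)=\Big(\frac1p\sum_ih(\langle A^i,Z\rangle)^2\Big)^{1/2}$$
is a $p^{-1/2}$-Lipschitz function of the Gaussian entries. Hence $T(Z)\le\sqrt\zeta/5$ with probability at least $1-e^{-p\zeta/200}$.

We use two facts from [20, Lemma 3.1 and Theorem 2.3]. The unit-norm matrices of rank at most $r$ have a $\delta$-net of size at most $(9/\delta)^{(m+n+1)r}$. Also, for $p\ge CnR$, with probability at least $1-e^{-nR}$, we have $\frac1p\sum_i\langle A^i,Y\rangle^2\le4\|Y\|_F^2$ for all $Y$ of rank at most $8R$.

Take $r=4R$ and $\delta=\sqrt\zeta/20$. The union bound over the net fails with probability at most $e^{-nR}$. On these events, $T(Z)\le0.3\sqrt\zeta$ for all $Z$. The empirical and expected remainders then both lie in $[0,0.36\zeta]$. The assumption on $p$ gives $CU\sqrt{nR/p}\le\zeta/2$, which proves (b).

For (c), order the indices so that $\xi_1\le\dots\le\xi_p$, and put $W_k=\sum_{i\le k}A^i$. Let $\|W\|_{(2R)}$ be the supremum of $\langle W,Z\rangle$ over unit-norm $Z$ of rank at most $2R$. Summation by parts gives
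$$\Big\|\sum_if(\xi_i)A^i\Big\|_{(2R)}\le B\max_k\|W_k\|_{(2R)} .$$
We have $\mathbb E\|W_p\|_{(2R)}\le\sqrt{2R}\,\mathbb E\|W_p\|_2\le2\sqrt{2nRp}$. By Gaussian concentration and Lévy's maximal inequality, the maximum exceeds $5\sqrt{nRp}$ with probability at most $2e^{-2nR}\le e^{-nR}$. Adding the four failure probabilities completes the proof. □
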